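# A Short Proof of the Recovery Bound for Non-linear Constrained Restoration

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse signals are often restored by minimizing a non-convex regularizer under a non-convex data constraint. Pinilla & Thiyagalingam (2024) bound the resulting $\ell_1$ error when the regularizer is a sparseness measure, the loss is admissible, and the restricted isometry constant satisfies $\delta_{2k}<4/\sqrt{41}$. We give a one-page proof that relies on no earlier recovery result and covers the range $\delta_{2k}<1/\sqrt2$. Two scale constants in the printed bound are evaluated at the wrong vectors. We prove the bound with these constants corrected, and show by examples that a correction is unavoidable.

## 1 Introduction

Let $y=Ax+\eta$ be noisy measurements of a signal $x\in\mathbb R^n$, with $A\in\mathbb R^{m\times n}$. Given a regularizer $g$ and a loss $f$, the signal is estimated by solving

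$$\text{minimize } g(z)\quad\text{subject to}\quad f(Az-y)\le\epsilon. \tag{1}$$

Theorem 7 of Pinilla & Thiyagalingam (2024) bounds the distance from $x$ to the solutions of (1). We take this guarantee as their main theorem, in the form derived in Appendix G of their supplement. Our Appendix C comments on their invexity and ADMM theorems.

Their proof imports three substantial results:

1. The robust null space property under $\delta_{2k}<4/\sqrt{41}$ (Foucart & Rauhut, 2013, Theorem 6.13; see also Andersson & Strömberg, 2014).
2. A comparison of $g$ with the $\ell_1$-norm (Gribonval & Nielsen, 2007).
3. A stability theorem for non-convex penalties (Woodworth & Chartrand, 2016).

Most of the difficulty lies in the first. Its proof cuts the error into sorted blocks and applies a refined inequality between the $\ell_1$- and $\ell_2$-norms to each block. Simpler textbook arguments need a smaller constant, such as $1/3$ (Bandeira et al., 2026).

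The sharp threshold $1/\sqrt2$ for $\ell_1$ minimization is due to Cai & Zhang (2014), with matching examples by Davies & Gribonval (2009). Cai and Zhang write the tail of the error as a convex combination of sparse vectors (see also Xu & Xu, 2013), and then use a quadratic identity with a tuned parameter. Ranjan & Vidyasagar (2016) obtain the robust null space property at this threshold, and the decomposition remains in use in recent work (Zhang, 2026).

The proof given here makes two simplifications.

- **One test vector replaces the decomposition.** We look at the largest entries of $A^TAu$, where $u$ is the normalized leading part of the error. The tail of the error is never split into blocks or sparse vectors.
- **The regularizer is removed at the start.** Minimality of $g$ gives an $\ell_1$ inequality for the error directly, so no null space property or stability theorem for $g$ is needed.

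## 2 Preliminaries

We write $z[i]$ for the entries of $z$, and $z_S$ for the vector equal to $z$ on $S$ and zero elsewhere. Throughout, $1\le k\le n/2$. The functions $r,s:[0,\infty)\to[0,\infty)$ are non-decreasing and vanish exactly at $0$.

**Definition 1 (Sparseness measure).** The function $g(z)=\sum_i r(|z[i]|)$ is a *sparseness measure* if $r(t)/t$ is non-increasing on $(0,\infty)$. We put $\sigma_k(x)=\min_{|K|=k}g(x_{K^c})$.

**Definition 2 (Admissible loss).** The function $f(v)=\sum_i s(|v[i]|)$ is an *admissible loss* if $s(t)/t^2$ is non-increasing on $(0,\infty)$.

Neither definition requires differentiability or strict monotonicity, so the invex and quasi-invex cases are treated together. Every concave $r$ satisfies Definition 1. This covers the three regularizers of the original theorem: $\log(1+t^p)$ with $0<p<1$, the minimax concave penalty, and the capped logarithm. For the last one we subtract its value at zero, which does not change the solutions of (1).

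**Definition 3 (RIP).** The matrix $A$ has the *restricted isometry property* of order $2k$ with constant $\delta$ if

$$(1-\delta)\|z\|_2^2\le\|Az\|_2^2\le(1+\delta)\|z\|_2^2\quad\text{for all $2k$-sparse } z. \tag{2}$$

Equivalently, every $2k\times2k$ principal submatrix of $A^TA-I$ has spectral norm at most $\delta$. Hence, for $u,w$ supported on a common set of $2k$ indices,

$$\langle Au,Aw\rangle\ge\langle u,w\rangle-\delta\|u\|_2\|w\|_2. \tag{3}$$

## 3 Recovery Guarantees for Program (1)

For $0\le\delta<1/\sqrt2$, define

$$\rho=\frac{\delta}{\sqrt{1-\delta^2}}<1,\qquad \tau=\sqrt{\frac{k}{1-\delta}},\qquad C=\frac{2(1+\rho)}{1-\rho},\qquad D=\frac{4\tau}{1-\rho}.$$

**Theorem 1.** *Let $g$ be a sparseness measure, let $f$ be an admissible loss, and let $A$ satisfy (2) with $\delta<1/\sqrt2$. Suppose $y=Ax+\eta$ and $f(\eta)\le\epsilon$. Let $x^*$ be a solution of (1), or any feasible point with $g(x^*)\le g(x)$. Then, for all $b,c>0$ such that*

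$$b\|x^*-x\|_1\le g(x^*-x),\qquad c\|v\|_2^2\le f(v)\ \text{ for } v\in\{\eta,\;Ax^*-y\}, \tag{4}$$

*we have*

$$\|x^*-x\|_1\le C\,\frac{\sigma_k(x)}{b}+D\sqrt{\frac{\epsilon}{c}}. \tag{5}$$

The proof is in Appendix A. Constants satisfying (4) always exist. By Definitions 1 and 2, one may take

$$b=\frac{r(M)}{M},\qquad c=\frac{s(R)}{R^2} \tag{6}$$

for any positive $M\ge\|x^*-x\|_\infty$ and $R\ge\max\{\|\eta\|_\infty,\|Ax^*-y\|_\infty\}$.

**Relation to the original bound.** In our notation, equation (59) of the original supplement states that, for $\delta<4/\sqrt{41}$,

$$\|x^*-x\|_1\le C'\,\frac{\sigma_k(x)}{b(x)}+D'\,\frac{g(x)}{b(x)\|x\|_1}\sqrt{\frac{\epsilon}{c(\eta)}}. \tag{7}$$

Here $b(x)\|x\|_1\le g(x)$ and $c(\eta)=s(\|\eta\|_\infty)/\|\eta\|_\infty^2$. The constants $C',D'$ are given by the same formulas as $C,D$, with the Foucart–Rauhut values

$$\rho'=\frac{\delta}{\sqrt{1-\delta^2}-\delta/4}\ge\rho,\qquad \tau'=\frac{\sqrt{k(1+\delta)}}{\sqrt{1-\delta^2}-\delta/4}\ge\tau.$$

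Thus $C\le C'$, $D\le D'$, and the extra factor in (7) is at least one. Theorem 1 therefore implies (7) whenever $b(x)$ and $c(\eta)$ satisfy (4).

The original proof uses (4) without verifying it. In passing from its equation (57) to (59), it applies $b(x)$ to $x^*-x$ and $c(\eta)$ to $Ax^*-y$. Without this condition, (7) is false (Appendix B.1). In the following cases, however, the constants can still be fixed before $x^*$ is known.

**Corollary 1.** *Under the assumptions of Theorem 1, let $x^*$ be a solution of (1).*

1. *If $r$ is unbounded, then (5) holds with $b$ depending only on $g,x$, and $c$ depending only on $f,g,x,\eta$.*
2. *If $x$ is $k$-sparse and $s$ is unbounded, then $\|x^*-x\|_1\le D\sqrt{\epsilon/c}$ with $c$ depending only on $f,x,\eta$.*
3. *If $x$ is $k$-sparse and $\epsilon<\sup s$, then the same bound holds with $c$ depending only on $f,\epsilon$.*

Appendix B proves the corollary and gives counterexamples in both remaining cases.

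## A Proof of Theorem 1

The matrix enters the argument only through the following lemma.

**Lemma 1.** *Let $A$ satisfy (2) with $\delta<1/\sqrt2$. Let $h\in\mathbb R^n$, $|S|=k$, and $\alpha\ge0$ satisfy $\|h_{S^c}\|_\infty\le\alpha$ and $\|h_{S^c}\|_1\le k\alpha$. Then*

$$\|h_S\|_1\le\rho k\alpha+\tau\|Ah\|_2.$$

*Proof.* We may assume $h_S\ne0$. Put $u=h_S/\|h_S\|_2$ and $p=A^TAu$. Let $T$ index the $k$ largest values of $|p[i]|$ outside $S$. Let $z$ be supported on $T$, with entries $\pm1/\sqrt k$ whose signs are opposite to those of $p$. Since $u$ and $z$ are orthonormal, (3) gives

$$\rho\|Au\|_2^2-\frac{\|p_T\|_1}{\sqrt k}=\langle Au,A(\rho u+z)\rangle\ge\rho-\delta\sqrt{1+\rho^2}=0. \tag{8}$$

Put $\theta=\min_{i\in T}|p[i]|$. Then $|p[i]|\le\theta$ outside $S\cup T$, so

$$|\langle p,h_{S^c}\rangle|\le\theta\|h_{S^c}\|_1+\alpha\sum_{i\in T}\big(|p[i]|-\theta\big)\le\alpha\|p_T\|_1. \tag{9}$$

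Also $\langle p,h_S\rangle=\|h_S\|_2\|Au\|_2^2$. Combining this with (8) and (9),

$$\|Au\|_2\|Ah\|_2\ge\langle p,h\rangle\ge\big(\|h_S\|_2-\rho\sqrt k\,\alpha\big)\|Au\|_2^2.$$

Divide by $\|Au\|_2^2$, and use $\|Au\|_2\ge\sqrt{1-\delta}$ and $\|h_S\|_1\le\sqrt k\,\|h_S\|_2$. ∎

We now apply the lemma to the restoration error.

*Proof of Theorem 1.* Since $x$ is feasible, every solution of (1) satisfies $g(x^*)\le g(x)$. Put $h=x^*-x$, and assume $h\ne0$. Let $S$ index the $k$ largest values of $|h[i]|$, and let $K$ attain the minimum defining $\sigma_k(x)$.

The function $r$ is subadditive, because for $t,t'>0$,

$$r(t+t')=t\,\frac{r(t+t')}{t+t'}+t'\,\frac{r(t+t')}{t+t'}\le r(t)+r(t').$$

As $r$ is also non-decreasing,

$$g(x)\ge g(x+h)\ge g(x_K)-g(h_K)+g(h_{K^c})-g(x_{K^c}).$$

Rearranging and using $g(h_K)\le g(h_S)$, we obtain $g(h)\le2g(h_S)+2\sigma_k(x)$.

The number $\lambda=g(h)/\|h\|_1\ge b$ is the average of the ratios $r(|h[i]|)/|h[i]|$ over the support of $h$, with weights $|h[i]|$. These ratios are smallest on $S$, so $g(h_S)\le\lambda\|h_S\|_1$. Dividing the preceding inequality by $\lambda$ therefore gives

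$$\|h\|_1\le2\|h_S\|_1+E,\qquad E=2\sigma_k(x)/b. \tag{10}$$

Set $k\alpha=\|h_S\|_1+E$. Then $\|h_{S^c}\|_1\le k\alpha$ by (10), and $\|h_{S^c}\|_\infty\le\|h_S\|_1/k\le\alpha$ by the choice of $S$. Lemma 1 yields $(1-\rho)\|h_S\|_1\le\rho E+\tau\|Ah\|_2$. Substituting into (10),

$$\|h\|_1\le\frac{1+\rho}{1-\rho}\,E+\frac{2\tau}{1-\rho}\,\|Ah\|_2.$$

Finally, (4) gives $\|Ah\|_2\le\|Ax^*-y\|_2+\|\eta\|_2\le2\sqrt{\epsilon/c}$, and (5) follows. ∎

### A.1 Additional Discussion on Theorem 1

Several ingredients are known, although each is proved above.

- Pairing $Ah$ with the image of the leading part of $h$ is standard (Candès, 2008). The ratio $\delta/\sqrt{1-\delta^2}$ appears in Andersson & Strömberg (2014) and Foucart & Rauhut (2013).
- The two hypotheses on $h_{S^c}$ describe the polytope of Cai & Zhang (2014) and Xu & Xu (2013), whose arguments are the closest to Lemma 1. Inequality (9) is the classical bound for a linear functional on that polytope.
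- Controlling the large entries of a dual vector off the support goes back to Candès & Tao (2005).
- The averaging step is the comparison of Gribonval & Nielsen (2007). The subadditivity step is the usual cone argument, as in Woodworth & Chartrand (2016).
- The choice of $c$ in (6) follows Pinilla & Thiyagalingam (2024).

Our contribution is the shorter route. Inequalities (8) and (9) replace the decomposition and the estimates built on it, while (10) replaces the null space theory for $g$.

The threshold $1/\sqrt2$ cannot be raised in Theorem 1, since the theorem includes $\ell_1$ minimization (Davies & Gribonval, 2009).

## B Proof of Corollary 1

*Proof.* We choose $M$ and $R$ in (6) case by case. By (2), the entries of $A$ have modulus less than $2$, so $\|Az\|_\infty\le2\|z\|_1$.

1. Choose $t$ with $r(t)>g(x)$. Since $g(x^*)\le g(x)$, we have $\|x^*\|_\infty<t$. Take $M=t+\|x\|_\infty$ and $R=\|\eta\|_\infty+2nM$.

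2. Here $\sigma_k(x)=0$, so $b$ plays no role. If $f(y)\le\epsilon$, then $x^*=0$. Otherwise $f(Ax^*-y)\le\epsilon<f(y)$. In both cases,
$$f(Ax^*-y)\le f(y)\le m\,s(\|\eta\|_\infty+2\|x\|_1).$$
Take any $R$ for which $s(R)$ exceeds the right-hand side.

3. Again $\sigma_k(x)=0$. Take $R$ with $s(R)>\epsilon$. Every $v$ with $f(v)\le\epsilon$ then satisfies $\|v\|_\infty<R$. ∎

### B.1 Remarks on the Scale Constants

**The printed constants can fail.** Take $r(t)=\log(1+\sqrt t)$, $s(t)=\log(1+t^2)$, $A=I_2$, and $k=1$. Let $x=Le_1$, $\eta=e_2$, and $\epsilon=f(y)$. Then $x^*=0$, and the error is $L$. With the permitted choice $b(x)=g(x)/\|x\|_1$, the right-hand side of (7) is $O(\sqrt{\log L})$. So (7) fails for large $L$.

In the two cases not covered by Corollary 1, there is in general no finite bound depending only on $f,g,k,\delta,x,\eta,\epsilon$. To see this, let $r$ be the minimax concave penalty

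$$\phi(t)=\begin{cases}t-t^2/2,&0\le t\le1,\\ 1/2,&t>1.\end{cases}$$

In both examples $\|x\|_\infty=1$, so the signal does not exceed the saturation point of $\phi$.

**Bounded regularizer, non-sparse signal.** Let $N=4k$, $\eta=0$, and $\epsilon=0$. For $L^2\ge N+1$ with $L>0$, put

$$x=(0_N,\mathbf 1_{N+1}),\qquad v=(L\mathbf 1_N,\mathbf 1_{N+1}).$$

Let the rows of $A$ be an orthonormal basis of $v^\perp$. Then $\|Az\|_2^2=\|z\|_2^2-\langle v,z\rangle^2/\|v\|_2^2$, so (2) holds with $\delta=2k/N=1/2$.

The feasible points are $x-tv$, with cost $N\phi(L|t|)+(N+1)\phi(|1-t|)$. If $|t|\ge1/L$, the first term equals $N/2$. Otherwise the second term is at least $(N+1)(1-L^{-2})/2\ge N/2$. The cost at $t=1$ is exactly $N/2$. Hence $x-v$ is a solution, and its error is at least $NL$.

**Bounded regularizer, sparse signal, and $\epsilon\ge\sup s$.** Let $s(t)=1-e^{-t^2}$, $\epsilon=1$, $\eta=0$, $k=18$, and $n=36$. Put

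$$x=e_1+\dots+e_k,\qquad A=I+xe_n^T/L,$$

so that $y=x$. For large $L$, (2) holds with $\delta=1/2$. The point $Le_n$ has residual $Le_n$, so it is feasible, and its cost is $1/2$.

Any $z$ of smaller cost has $\|z\|_\infty<1$, and hence $\|z\|_1\le2g(z)<1$. For $L\ge4$, at least $17$ of its residual entries $z[i]+z[n]/L-1$, $i\le k$, then have modulus at least $1/4$. Since $s(1/4)>1/17$, such a $z$ is infeasible. Hence $Le_n$ is a solution, with error $L+k$.

## C Remarks on Invexity and ADMM

Theorem 1 uses neither of the two results discussed here.

**Invexity (their Theorem 3).** Let $F(z)=\sum_i s(|z[i]|)$ be locally Lipschitz, with $s$ continuously differentiable and $s'>0$ on $(0,\infty)$. For $z\ne0$, every Clarke subgradient $\zeta\in\partial F(z)$ satisfies

$$\langle\zeta,z\rangle=d(z):=\sum_{z[i]\ne0}|z[i]|\,s'(|z[i]|)>0.$$

Put $\kappa(z)=-F(z)z/d(z)$ and $\kappa(0)=0$. Then $\langle\zeta,\kappa(z)\rangle=-F(z)\le F(z')-F(z)$ for every $z'$, which is invexity. Pinilla & Egiazarian (2026) use a similar kernel, pointing at the minimizer, for blind deconvolution.

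If only $s'\ge0$, then $\langle\zeta,-z\rangle\le0$, which gives quasi-invexity. These hypotheses are preserved by positive sums and compositions, so the conclusions are too. Admissibility itself is not preserved by composition, as $t^2$ composed with itself shows.

**ADMM (their Theorem 9).** Their Appendix I concludes that ADMM reaches the optimal value from every starting point, given a saddle point and a lower bound on the penalty parameter. For admissible objectives, these assumptions do not suffice. Consider the scalar problem

$$\text{minimize } \big(|x|+\phi(|x|)\big)+|z|\quad\text{subject to}\quad x+z=3.$$

Both terms are admissible, and the penalty parameter $1$ meets their bound. At the multiplier $v=-1$, the Lagrangian equals $3+(|x|-x)+\phi(|x|)+(|z|-z)$. Thus $(x,z,v)=(0,3,-1)$ is a saddle point, and the optimal value is $3$.

Starting from $(2,1,-1)$, the two ADMM subproblems minimize

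$$|x|-x+\phi(|x|)+\tfrac12(x-2)^2\qquad\text{and}\qquad|z|-z+\tfrac12(z-1)^2.$$

Their unique minimizers are $x=2$ and $z=1$, so the multiplier is also unchanged. The iteration stays at the value $7/2$.
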